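# The Price of Deterministic Assignment of Hidden Weights in Extreme Learning Machines, in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— An extreme learning machine (ELM) draws its hidden weights at random and fits only the output layer. This brief studies the replacement of the draw by one fixed sequence of admissible weights, which must compete with the median error of $N$ independent random units on every target at once. The output weights are optimal and unconstrained. For any activation, weight distribution, separable Banach norm, and integer $s\ge1$, we prove that $O(sN^{1+1/s}\log(2sN))$ fixed units lose at most a factor $2s+2$. Such a tradeoff is unavoidable: with $KN$ units, $\log^3N\le K\le N$, the worst-case loss has exact order $\log N/\log K$, and it occurs in the uniform norm. For fixed $\varepsilon>0$, the loss drops to $1+\varepsilon$ with $N\operatorname{polylog}N$ units in $L^p$, $1<p<\infty$, and with $O(N)$ units in Hilbert norms. These are existence results, and the sequences depend on the activation, the distribution, and the norm. The Sobol' sequence cannot serve in general: for rectified linear units, at infinitely many sizes, it is polynomially worse than random sampling on the target $x^2$.**

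***Index Terms*— Derandomization, extreme learning machines (ELMs), low-discrepancy sequences (LDSs), random features, uniform approximation.**

## I. Introduction

An extreme learning machine (ELM) approximates a target by a linear combination of hidden units whose weights are sampled independently and never trained [1]. A typical guarantee fixes the target first, and then shows that the draw is likely to be good for it [2], [3]. The good draws may differ from one target to the next, so that no single hidden layer need be good for all of them.

Cervellera and Macciò [4] proposed to take the hidden weights from a low-discrepancy sequence (LDS), in order to remove the probabilistic confidence without giving up accuracy. Their analysis concerns convergence, and their comparison with random weights rests on discrepancy bounds and simulations. This leaves open the question behind the proposal: *can one fixed sequence of hidden weights do, for every target, what random weights are likely to do for that target?*

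Related work gives answers for particular classes. Quasi-Monte Carlo features have been analyzed for kernel approximation [5]. Prescribed weights attain optimal Sobolev rates for several activations [6]–[8]. For a ball in a kernel space, weighted random sampling gives bounds that are uniform over the ball [9], and spectral sparsification removes the logarithmic oversampling in such problems [10], [11]. All these results fix a class of targets and bound the error through its smoothness or its spectrum. They do not compare the fixed weights with the error that random weights actually achieve on an individual target.

In this brief, that comparison is carried out with no regularity assumption. The benchmark is any quantile of the random error. For the median error of $N$ random units, the results are as follows.

1) In every separable Banach norm, $O(sN^{1+1/s}\log(2sN))$ fixed units are within a factor $2s+2$ on all targets (Theorem 1).
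2) For fixed $\varepsilon>0$, a factor $1+\varepsilon$ is reached with $N\operatorname{polylog}N$ units in $L^p$, $1<p<\infty$, and with $O(N)$ units in Hilbert norms (Theorem 2).
3) With $KN$ admissible units, $\log^3N\le K\le N$, the best factor valid for all problems has order $\log N/\log K$. The lower bound uses the uniform norm and a specially constructed weight distribution (Theorem 3 and Corollary 1).
4) For rectified linear units (ReLUs), the Sobol' sequence can lose a power of $N$ (Proposition 3).

The main proof alternates two operations. Random sampling supplies all but a few of the units that each target needs, and targets that miss only a few units can be merged into a small number of clusters. The first operation is related to the fragmentation arguments of [13] and [14]. The resulting tradeoff has the same form as the one between size and stretch for distance oracles [15].

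The analysis concerns the approximation error of the batch algorithm. We do not bound the output weights, and we do not claim that the sequences have low discrepancy or are cheap to generate.

## II. Learning Framework

Let $\mathcal B$ be a real separable Banach space, such as $C(X)$ or $L^p(X)$ for a compact set $X\subset\mathbb R^d$. Let $(W,\mu)$ be a probability space of admissible hidden weights, and let $w\mapsto\sigma_w\in\mathcal B$ be measurable. The standard example is $\sigma_w(x)=\sigma(\alpha^{\mathsf T}x+\beta)$ with $w=(\alpha,\beta)$.

For a finite list $S$ of elements of $W$, write $\operatorname{span}S$ for the span of the corresponding units, and set
$$e(f,S)=\min_{g\in\operatorname{span}S}\|f-g\|.$$
The function $e(\cdot,S)$ is a seminorm bounded by $\|\cdot\|$, and it decreases when $S$ grows. We say that $S$ *fits* $f$ if $e(f,S)\le1$. Concatenation of lists is denoted by $\cup$, and $\Psi_m$ denotes the first $m$ terms of a sequence $\Psi$. The letter $C$ stands for absolute constants.

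Let $Y_N$ be a list of $N$ independent weights with law $\mu$. For $0<\theta<1$, the $\theta$-quantile of the random error is
$$e_{N,\theta}(f)=\min\{t\ge0:\ \mathbb P(e(f,Y_N)\le t)\ge\theta\}.$$
The median $e_{N,1/2}(f)$ is at most twice the mean error, and it can vanish when the mean does not. We abbreviate $e_N=e_{N,15/16}$. Splitting $Y_M$ into blocks and using $(1-\theta)^{3/\theta}<1/16$ gives
$$e_M(f)\le e_{N,\theta}(f)\qquad\text{for } M\ge\lceil3/\theta\rceil N.\tag{1}$$

*Definition 1:* A list $S$ is $(N,L)$-*dominating* if $e(f,S)\le L\,e_N(f)$ for every $f\in\mathcal B$.

By homogeneity, this is equivalent to $e(f,S)\le L$ for all $f$ in
$$\mathcal T=\{f\in\mathcal B:\ \mathbb P(Y_N\text{ fits }f)\ge15/16\}.$$
In general, $\mathcal T$ is not convex, bounded, or finite-dimensional.

*Definition 2:* The space $\mathcal B$ has *type* $q\in(1,2]$ with constant $\tau$ if
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^q\le\tau^q\sum_i\mathbb E\|\xi_i\|^q$$
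for every finite family of independent centered random vectors $\xi_i$.

Hilbert spaces have type 2 with $\tau=1$. For $1<p<\infty$, $L^p$ has type $\min\{p,2\}$ with a constant depending only on $p$ [16, Ch. 9].

## III. Overview of the Probabilistic and Geometric Tools

We use the standard volume bound: in a $k$-dimensional seminormed space, a ball of radius $R$ contains at most $(1+2R/\varepsilon)^k$ points with mutual distances greater than $\varepsilon$.

The first lemma shows that two random lists nearly contain a member of any likely set. It is a counterpart of Talagrand's inequality on control by several points [12, Sec. 3], with the roles of the sample and the set exchanged. The proof follows his induction.

*Lemma 1:* Let $\nu$ be a product probability on a finite set $\Omega_1\times\dots\times\Omega_N$, and let $\nu(A)>0$. Define
$$d_A(x,y)=\min_{z\in A}\#\{j:\ z_j\notin\{x_j,y_j\}\}.$$
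If $x,y$ are independent with law $\nu$, then $\mathbb E\,2^{d_A(x,y)}\le1/\nu(A)$.

*Proof:* The case $N=0$ is trivial. For the induction step, let primes refer to the first $N-1$ coordinates. Let $A_w=\{z':(z',w)\in A\}$ and $A_*=\bigcup_wA_w$. With the convention $d_\emptyset=\infty$,
$$d_A(x,y)\le\min\{d_{A_{x_N}}(x',y'),\ d_{A_{y_N}}(x',y'),\ 1+d_{A_*}(x',y')\}.$$
Put $h(w)=\max\{\nu'(A_w),\nu'(A_*)/2\}$, and let $h_1,h_2,h_3$ be independent copies of $h(x_N)$. The induction hypothesis gives $\mathbb E\,2^{d_A}\le\mathbb E[1/\max\{h_1,h_2\}]$. Since $\nu(A)\le\mathbb Eh_3$, it is enough to prove that
$$\mathbb E\big[h_3/\max\{h_1,h_2\}\big]\le1.$$
Let $a\ge b\ge c$ be the three values, and note that $t=a/b\in[1,2]$. The average of the ratio over their permutations is
$$\tfrac13(a/b+b/a+c/a)\le\tfrac13(t+2/t)\le1.\qquad\blacksquare$$

If $\nu(A)\ge3/4$, Markov's inequality applied to $2^{d_A}-1$ yields
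$$\mathbb P(d_A\ge k)\le\frac1{3(2^k-1)}<2^{-k}\qquad\text{for all real }k\ge1.\tag{2}$$

The second lemma provides domination with a polynomial factor. It uses the maximal-volume principle [17].

*Lemma 2:* There is a list $S_0$ of $N\lceil\log_2(4N)\rceil$ weights such that $e(f,S_0)\le7N^2$ for all $f\in\mathcal T$.

*Proof:* Fix a finite set $\mathcal T'\subset\mathcal T$, and put $L=5N^2$. Maximize
$$L^{-r}\,\big|\det(u_i(f_j))_{i,j\le r}\big|$$
over $0\le r\le2N$, over $f_1,\dots,f_r\in\mathcal T'$, and over functionals $u_1,\dots,u_r$ of norm at most one. The value for $r=0$ is one. The maximum is attained by weak\* compactness, and the maximizing matrix is invertible.

Comparison with its minors of order $r-1$ shows that the entries of its inverse are at most $1/L$ in absolute value. Hence, for all $a\in\mathbb R^r$,
$$\max_j|a_j|\le\frac rL\Big\|\sum_ja_jf_j\Big\|.\tag{3}$$

Suppose that $r=2N$. On average, $Y_N$ fits more than $N$ of the $f_j$, so some realization fits at least $N+1$ of them. Their approximants are linearly dependent. This gives $a\ne0$ with $\|\sum_ja_jf_j\|\le r\max_j|a_j|$, which contradicts (3) because $r^2<L$. Therefore $r<2N$.

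Given $f\in\mathcal T'$, choose $a$ so that every $u_i$ vanishes on $f-\sum_ja_jf_j$. Cramer's rule and maximality give $|a_j|\le1$. Bordering the matrix with $f$ and a further functional $u$ multiplies its determinant by $u(f-\sum_ja_jf_j)$. By maximality again, $\|f-\sum_ja_jf_j\|\le L$.

Now concatenate $J=\lceil\log_2(4N)\rceil$ independent copies of $Y_N$. With probability at least $1-2N\cdot16^{-J}\ge1/2$, the result fits every $f_j$. Thus, for every finite $\mathcal T'$,
$$\mathbb P\big(e(f,Y_{JN})\le L+2N\ \text{ for all }f\in\mathcal T'\big)\ge1/2.$$
Let $\mathcal T'$ increase to a countable dense subset of $\mathcal T$. These events decrease, so their intersection is nonempty. Since $e(\cdot,S)$ is continuous and $L+2N\le7N^2$, any list in the intersection will do. ■

The third lemma is needed only for Hilbert norms. It combines the method of conditional expectations with a barrier argument in the spirit of [10].

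*Lemma 3:* Let $G(S)$ be a positive semidefinite $r\times r$ matrix that depends measurably on the list $S$ and not on its order. Assume that $G(S\cup w)\preceq G(S)$ for all $S,w$, and that $\mathbb E\,G(Y_N)\preceq I/4$. Then some list of at most $2N+r$ weights satisfies $G(S)\prec I$.

*Proof:* Put $Z(S,k)=I-\mathbb E\,G(S\cup Y_k)\preceq I$, and start from the state $(\emptyset,N)$. At a state $(S,k)$ with $k\ge1$ and $Z=Z(S,k)\succ0$, define
$$\Delta(w)=Z^{-1/2}Z(S\cup w,k-1)Z^{-1/2}-I.$$
Since $\int\Delta\,d\mu=0$, we can choose $w$ with $\operatorname{tr}\Delta(w)\ge0$. Let $a$ be the sum of the positive eigenvalues of $\Delta(w)$. The negative ones sum to at least $-a$.

If $a\le1/2$, move to $(S\cup w,k-1)$. The new matrix is positive definite, and the determinant is multiplied by at least $(1+a)(1-a)\ge3/4$.

If $a>1/2$, move to $(S\cup w,k)$. By monotonicity, the matrix $D=Z^{-1/2}Z(S\cup w,k)Z^{-1/2}-I$ satisfies both $D\succeq0$ and $D\succeq\Delta(w)$. Hence $\operatorname{tr}D\ge a$, and the determinant is multiplied by $\det(I+D)\ge3/2$.

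There are at most $N$ moves of the first kind. After $j$ moves of the second kind,
$$(3/4)^{r+N}(3/2)^j\le\det Z\le1,$$
so $j\le N+r$. The process therefore reaches $k=0$ within $2N+r$ moves, and then $I-G(S)\succ0$. ■

## IV. Analysis of the Approximation Error

We begin with an arbitrary norm and a fixed number of random units.

*Proposition 1:* For all integers $N,s\ge1$, there is an $(N,2s+2)$-dominating list of at most $CsN^{1+1/s}\log(2sN)$ weights.

*Proof:* Take $S_0$ from Lemma 2. Put $\Lambda=17sN^2$ and $k_i=N^{1-(i-1)/s}$, so that $k_1=N$ and $k_{s+1}=1$. Call a subset of $\mathcal T$ *$S$-separated* if its distinct members satisfy
$$e(f-f',S_0\cup S)>2+1/s.$$
For any list $T$ of $k$ weights, we claim that
$$S\cup T\text{ fits at most }\Lambda^k\text{ members of an }S\text{-separated set.}\tag{4}$$
Indeed, for each fitted $f$, choose $g_f\in\operatorname{span}T$ with $e(f-g_f,S)\le1$. In the seminorm $e(\cdot,S_0\cup S)$, the $g_f$ have size at most $8N^2$ and mutual distances greater than $1/s$. The volume bound gives (4).

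*Step 1: Finitely many targets.* Some realization of $Y_N$ fits at least half of any given finite subset of $\mathcal T$. By (4), an $\emptyset$-separated set thus has at most $2\Lambda^N$ members. Let $\mathcal T_1$ be a maximal one.

*Step 2: Polynomially many weights.* Draw an array $(y_{l,j})$ of independent weights with law $\mu$, having $P=4N\Lambda$ rows and $N$ columns. Let $\nu$ be the product of the empirical distributions of the columns. Let $A_f$ be the set of lists in the support of $\nu$ that fit $f$.

With row indices taken modulo $P$, the number $\nu(A_f)$ is the average, over all shifts $(t_1,\dots,t_N)$, of
$$\frac1P\sum_{l=1}^P\mathbf 1\big\{(y_{l+t_1,1},\dots,y_{l+t_N,N})\text{ fits }f\big\}.$$
For each shift, the $P$ indicators are independent. For $f\in\mathcal T$, their mean is at least $15/16$. Hoeffding's bound on exponential moments passes to the average over shifts by convexity [18, Sec. 5], and gives
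$$\mathbb P\big(\nu(A_f)<3/4\big)\le\exp\big(-2P(3/16)^2\big)\le\exp(-P/15).$$
Since $\Lambda\ge17$, we have $\log(2\Lambda^N)\le N\Lambda/4<P/15$. We can therefore fix an array with $\nu(A_f)\ge3/4$ for all $f\in\mathcal T_1$. It has $4N^2\Lambda\le\Lambda^2-1$ entries.

*Step 3: Sampling and merging.* Suppose that $1\le i\le s$, and that $\mathcal T_i\subset\mathcal T_1$ satisfies
$$|\mathcal T_i|\le\Lambda^{3k_i},\tag{5}$$
as is the case for $i=1$. Draw $J=\lceil3N^{1/s}\log_2\Lambda\rceil$ independent pairs of lists from $\nu\otimes\nu$, and let $S_i$ consist of their $2JN$ weights.

Fix $f\in\mathcal T_i$. By (2), the probability that every pair has $d_{A_f}\ge k_{i+1}$ is less than $2^{-Jk_{i+1}}\le\Lambda^{-3k_i}$. By (5), we can fix $S_i$ so that this happens for no $f\in\mathcal T_i$. Then each $f\in\mathcal T_i$ is fitted by $S_i\cup T_f$, where $T_f$ is a set of fewer than $k_{i+1}$ entries of the array.

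Let $\mathcal T_{i+1}$ be a maximal $S_i$-separated subset of $\mathcal T_i$. There are at most $\Lambda^{2k_{i+1}}$ possible sets $T_f$. By (4), each of them accounts for at most $\Lambda^{k_{i+1}}$ members of $\mathcal T_{i+1}$. This proves (5) for $i+1$.

*Step 4: The error.* Let $S=S_0\cup\dots\cup S_s$, which has the required size. Given $f_0\in\mathcal T$, maximality provides $f_i\in\mathcal T_i$, for $1\le i\le s$, with
$$e(f_{i-1}-f_i,S)\le2+1/s.$$
Since $k_{s+1}=1$, the sets $T_f$ of the last round are empty, and $S_s$ fits $f_s$. Hence $e(f_0,S)\le s(2+1/s)+1=2s+2$. ■

Concatenating these lists gives the main result.

*Theorem 1:* Let $\mathcal B$, $\mu$, and $\sigma_w$ be as in Section II.

1) For every integer $s\ge1$, there is a sequence $\Psi$ in $W$ such that, for all $f\in\mathcal B$, $N\ge1$, and $\theta\in(0,1)$,
$$e(f,\Psi_m)\le(2s+2)\,e_{N,\theta}(f)\quad\text{whenever }m\ge Cs\Big(\frac N\theta\Big)^{1+1/s}\log\frac{2sN}\theta.$$

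2) There is a sequence $\Psi$ in $W$ such that, for all $f$, $N$, and $\theta$,
$$e(f,\Psi_m)\le C\log\Big(\frac{2N}\theta\Big)\,e_{N,\theta}(f)\quad\text{whenever }m\ge C\,\frac N\theta\log^2\frac{2N}\theta.$$

*Proof:* Concatenate the lists of Proposition 1 for $M=2^j$ random units, $j=0,1,\dots$. Use the given $s$ in part 1), and $s=j+1$ in part 2). The bounds on the sizes grow geometrically, so their sum up to $M$ is at most twice the last one. Given $N$ and $\theta$, choose a power of two with $\lceil3/\theta\rceil N\le M\le8N/\theta$, and apply (1). ■

In particular, whenever the median random error on a target is $O(N^{-a})$, the single sequence of part 2) has error $O(m^{-a}\log^{1+2a}m)$ on that target.

In a Hilbert norm, a linear number of units gives a constant factor. Lemma 3 does not apply directly, because a quantile of the squared error is not a quadratic form in $f$. We therefore construct an operator that bounds the quantiles of all targets from below. It is defined through the parallel sum $R:B=(R^{-1}+B^{-1})^{-1}$ of [19], by a fixed-point equation similar to those used for matrix means [20]. The parallel sum is monotone in both arguments and is bounded above by each of them.

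*Proposition 2:* If $\mathcal B$ is a Hilbert space, there is an $(N,10)$-dominating list of at most $14N$ weights.

*Proof:* *Step 1: Exactly representable directions.* Consider linearly independent systems $f_1,\dots,f_r$, with $V_i=\operatorname{span}\{f_1,\dots,f_i\}$, such that each event
$$f_i\in V_{i-1}+\operatorname{span}Y_N$$
has probability at least $15/16$. On the $i$th event, $\operatorname{span}Y_N$ contains a vector of $V_i\setminus V_{i-1}$. Such vectors are linearly independent, so at most $N$ of the events occur together. Thus $r\le16N/15$.

Fix a maximal system, possibly empty, and put $V=V_r$. Apply Lemma 3 to the diagonal matrix with entries $\mathbf 1\{f_i\notin V_{i-1}+\operatorname{span}S\}$. It gives a list $S'$ of at most $4N$ weights for which all these entries vanish. Hence $V\subset\operatorname{span}S'$.

From now on, operators act on $H=V^\perp$. Let $Q_S$ be the orthogonal projection onto $(V+\operatorname{span}S)^\perp$, so that $I-Q_S$ has rank at most $|S|$. We claim that some $\eta\in(0,1)$ satisfies
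$$\mathbb P\big(\|Q_{Y_N}f\|^2\le\eta\big)<15/16\quad\text{for all unit vectors }f\in H.\tag{6}$$

Otherwise, there are unit vectors $g_k$ with $\mathbb P(\|Q_{Y_N}g_k\|^2\le1/k)\ge15/16$. Pass to a subsequence converging weakly to some $g$. With probability at least $15/16$, infinitely many of the corresponding events occur. In that case $\|(I-Q_{Y_N})g\|=1$, because $I-Q_{Y_N}$ has finite rank. Since $\|g\|\le1$, it follows that $g\ne0$ and $Q_{Y_N}g=0$. Then $g$ extends the maximal system, a contradiction.

*Step 2: An operator quantile.* Put $R_S=\eta I+(1-\eta)Q_S\succeq Q_S$. The map $B\mapsto8\,\mathbb E[R_{Y_N}:B]$ is monotone and preserves the interval $7\eta I\preceq B\preceq7I$. Its iterates starting from $7I$ decrease to a strong limit $B$. Inversion is strongly continuous on uniformly positive operators, so bounded convergence gives
$$B=8\,\mathbb E[R_{Y_N}:B].$$

Let $f\in\mathcal T$, and let $f'$ be its projection onto $H$. With probability at least $15/16$, we have $\|Q_{Y_N}f'\|\le1$. By (6), this implies $\eta\|f'\|^2\le1$, and so $\langle f',R_{Y_N}f'\rangle\le2$ on the same event.

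Write $b=\langle f',Bf'\rangle$. Bounding the parallel sum by $R_{Y_N}$ on this event and by $B$ elsewhere, we get $b/8\le2+b/16$. Therefore
$$\langle f',Bf'\rangle\le32.\tag{7}$$

*Step 3: Selection.* Define
$$G(S)=B^{-1/2}(R_S:B)B^{-1/2}=\big(I+B^{1/2}R_S^{-1}B^{1/2}\big)^{-1}.$$
This operator decreases when $S$ grows, and $\mathbb E\,G(Y_N)=I/8$. The difference $G(\emptyset)-G(Y_N)$ lies between $0$ and $I$ and has rank at most $N$. Its mean $G(\emptyset)-I/8$ is thus positive semidefinite with trace at most $N$.

Consequently, there is a subspace $U$ of dimension at most $8N$ such that the compression of $G(\emptyset)$ to $U^\perp$ is at most $I/4$. The same bound then holds for every $G(S)$.

Apply Lemma 3 to twice the compression of $G$ to $U$. It gives a list $S''$ of at most $10N$ weights such that the compression of $G(S'')$ to $U$ is at most $I/2$. For $u\in U$ and $v\in U^\perp$,
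$$\|G(S'')^{1/2}(u+v)\|\le\frac{\|u\|}{\sqrt2}+\frac{\|v\|}2\le\sqrt{3/4}\,\|u+v\|.$$
Hence $G(S'')\preceq3I/4$, which is equivalent to $R_{S''}\preceq3B$. By (7), every $f\in\mathcal T$ satisfies
$$e(f,S'\cup S'')^2\le\|Q_{S''}f'\|^2\le96.\qquad\blacksquare$$

In spaces with a type, the factor can be brought close to one by Maurey's averaging argument [21].

*Lemma 4:* Let $\mathcal B$ have type $q$ with constant $\tau$, and let $S$ be $(M,L)$-dominating. Suppose that $k=\lfloor M/N\rfloor$ satisfies $k\theta\ge28$, and put $\delta=64\tau L(k\theta)^{1/q-1}$. Then, for all $f$,
$$e(f,S)\le(1+2\delta)\,e_{N,\theta}(f).$$
In a Hilbert space, with $q=2$ and $\tau=1$, the factor can be replaced by $\sqrt{1+\delta^2}$.

*Proof:* Let $t>e_{N,\theta}(f)$. The set $A=\{z\in W^N:e(f,z)<t\}$ has probability at least $\theta$. For $z\in A$, choose $g(z)\in\operatorname{span}z$ with $\|f-g(z)\|<t$. This can be done measurably, by enumerating rational coefficients. Put
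$$\bar g=\mathbb E[g\mid A],\qquad v^q=\mathbb E\big[\|g-\bar g\|^q\mid A\big].$$

Take $k$ disjoint blocks of length $N$ in $Y_M$, and let $J$ be the number of those lying in $A$. By Chernoff's bound, $\mathbb P(J<k\theta/2)\le\exp(-k\theta/8)<1/32$.

Given which blocks lie in $A$, their approximants are independent with mean $\bar g$. If $J\ge k\theta/2$, the expected distance of their average from $\bar g$ is at most $\tau vJ^{1/q-1}\le2\tau v(k\theta)^{1/q-1}$. Markov's inequality now gives $e_M(\bar g)\le64\tau v(k\theta)^{1/q-1}$, and so
$$e(f,S)\le\|f-\bar g\|+\delta v.$$

In general, $\|f-\bar g\|\le t$ and $v\le2t$. In a Hilbert space, $\|f-\bar g\|^2+v^2\le t^2$, and the Cauchy–Schwarz inequality applies. Finally, let $t$ decrease to $e_{N,\theta}(f)$. ■

*Theorem 2:* In each of the following cases, one sequence $\Psi$ in $W$ satisfies the stated bound for all $f$, $N$, and $\theta$.

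1) If $\mathcal B$ is a Hilbert space, then, whenever $m\ge CN/\theta$,
$$e(f,\Psi_m)^2\le\Big(1+\frac{CN}{\theta m}\Big)\,e_{N,\theta}(f)^2.$$

2) If $\mathcal B$ has type $q$ with constant $\tau$, then, whenever $m\ge C(N/\theta)\log^2(2m)$,
$$e(f,\Psi_m)\le\Big[1+C\tau\log(2m)\Big(\frac{N\log^2(2m)}{\theta m}\Big)^{1-1/q}\Big]\,e_{N,\theta}(f).$$

*Proof:* For part 1), concatenate the lists of Proposition 2 for $M=1,2,4,\dots$. For $m\ge28$, the list $\Psi_m$ is $(M,10)$-dominating for some $M\ge m/56$.

For part 2), take the second sequence of Theorem 1. Then $\Psi_m$ is $(M,C'\log(2m))$-dominating for some $M\ge m/(C'\log^2(2m))$, where $C'$ is absolute.

In both cases, a sufficiently large $C$ ensures that $\lfloor M/N\rfloor\theta\ge M\theta/(2N)\ge28$. Lemma 4 gives the bounds. ■

## V. Lower Bounds

The order $N/\theta$ in the Hilbert case is necessary. Let $\mu$ be uniform on $m+1$ orthonormal units. Any list of $m$ weights misses one of them, whereas $Y_N$ contains that unit with probability at least $N/(m+N)$. No finite factor is then possible for $\theta\le N/(m+N)$.

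Next, we show that the additive growth of the error in Proposition 1 is real. The construction is a tree of polynomial designs, of the kind used in [22].

*Theorem 3:* Let $\sigma(0)=0\ne\sigma(1)$, as for the hyperbolic tangent and the ReLU. Let $s\ge1$ and $m\ge N$ be integers such that
$$\Gamma^{2s}\le m,\qquad\text{where }\ \Gamma=\big\lceil1024\,s^3m/N+\log_2(4m)\big\rceil.$$
Then there are a dimension $d$, a set $X\subset\{0,1\}^d$, and a probability $\mu$ on a finite set $W\subset[-1,1]^{d+1}$ with the following property. For every list $S$ of at most $m$ weights from $W$, some target satisfies, in the uniform norm on $X$,
$$e_N(f)\le1\qquad\text{and}\qquad e(f,S)\ge s+1.$$

*Proof:* *The weights.* Put $n_i=\Gamma^i$. For $1\le i\le s$, choose a power of two $b_i$ with $2m\le n_ib_i<4m$. Since $n_i^2\le m$, the field $\mathbb F_{b_i}$ has a subset $D_i$ of size $n_i$. Let $W$ be the disjoint union of the sets $W_i=D_i\times\mathbb F_{b_i}$. Under $\mu$, first a level $i$ and then an element of $W_i$ are chosen uniformly. Each weight has mass at least $1/(4ms)$.

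*The inputs.* We build a tree whose vertices of depth $i$ are sequences $(A_1,\dots,A_i)$ with $A_j\subset W_j$. Assign to the vertices $a$ of depth $i-1$ distinct polynomials $P_a$ over $\mathbb F_{b_i}$, with zero constant term and degree at most $h_i=4n_i/\Gamma$. The graphs of $P_a+t$ over $D_i$, for $t\in\mathbb F_{b_i}$, partition $W_i$. A child of $a$ is obtained by appending any subset $A_i$ of one of these graphs with $|A_i|\ge n_i/2$.

A vertex of depth $i-1$ has at most $b_i2^{n_i}\le4^{n_i}$ children. Depth $i-1$ therefore has at most $2^{4n_{i-1}}=2^{h_i}$ vertices, so there are enough polynomials. Two sets $A_i$ with different parents share at most $h_i$ elements.

Let $d=|W|$, and identify $w\in W$ with the hidden weight whose vector $\alpha$ is the $w$th coordinate vector and whose bias is zero. Identify a leaf $x$ with the indicator vector of $A_1(x)\cup\dots\cup A_s(x)$, and let $X$ be the set of leaves. For $w\in W_i$,
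$$\sigma_w(x)/\sigma(1)=\mathbf 1\{w\in A_i(x)\}.$$

*The targets.* Let $\ell(x,y)$ be the length of the longest common initial segment of two leaves, and put $f_y(x)=\ell(x,y)+1$.

Fix $y$. As long as fewer than $sh_i\le n_i/4$ distinct elements of $A_i(y)$ have been drawn, each draw finds a new one with probability at least $n_i/(16ms)$. The expected time needed to find $sh_i$ of them is thus at most $64s^2m/\Gamma$. By Markov's inequality and a union bound, $Y_N$ finds that many at every level with probability at least $1-64s^3m/(\Gamma N)\ge15/16$.

On this event, average $\sigma_w/\sigma(1)$ over the distinct sampled elements of $A_i(y)$, and let $g$ be the sum of these $s$ averages. At a leaf $x$, the first $\ell=\ell(x,y)$ averages equal one. The next, if there is one, lies in $[0,1]$. Each later average lies in $[0,1/s]$, because the parents differ. Hence $\ell\le g(x)\le\ell+2$, which proves that $e_N(f_y)\le1$.

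*The fixed list.* Given $S$, descend the tree as follows. At level $i$, one of the $b_i$ available graphs contains at most $m/b_i\le n_i/2$ elements of $S$. Let $A_i$ be this graph with those elements removed. Every unit of $S$ vanishes at the resulting leaf $y$, while $f_y(y)=s+1$. ■

Let $L^*(N,m)$ be the infimum of the factors $L$ such that every problem of Section II admits a list of at most $m$ weights with $e(f,S)\le L\,e_{N,1/2}(f)$ for all $f$.

*Corollary 1:* If $N$ is sufficiently large and $K=m/N$ satisfies $\log^3N\le K\le N$, then
$$\frac16\,\frac{\log N}{\log K}\le L^*(N,m)\le12\,\frac{\log N}{\log K}.$$

*Proof:* For the upper bound, use Theorem 1 with $s=\lceil4\log N/\log K\rceil$. It requires $O(NK^{1/4}\log^2N)$ units, which is less than $KN$ for large $N$.

For the lower bound, take $s=\lfloor\log N/(6\log K)\rfloor$. If $s=0$, the trivial bound $L^*\ge1$ suffices. Otherwise, $s^3\le K$, so $\Gamma\le K^3$ for large $N$. Then $\Gamma^{2s}\le N\le m$, and Theorem 3 gives $L^*\ge s+1$. ■

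Finally, we examine the Sobol' sequence, which gave the best results in the simulations of [4]. Write the binary digits of an index as the coefficients of a polynomial $v\in\mathbb F_2[z]$. The first two generating matrices are the identity and the Pascal matrix [23], [24]. The binary digits of the point $(u_1,u_2)$ are therefore the coefficients of $v(z)$ and $v(z+1)$, in order of increasing degree. Goda [24] used this structure to show that the sequence is not quasi-uniform. Here it produces a gap next to the diagonal.

*Proposition 3:* Let $\sigma(t)=\max\{t,0\}$, $X=[-1,1]$, and $f(x)=x^2$, and let $\mu$ be uniform on $[-1,1]^2$. Let $\Psi$ be the unscrambled Sobol' sequence, scaled by $(\alpha,\beta)=(2u_1-1,2u_2-1)$. If $m=2^{2\ell-2}$, where $\ell\ge2$ is a power of two, then
$$e(f,\Psi_m)\ge\frac1{8m}\ \text{ in }C(X),\qquad e(f,\Psi_m)\ge\frac{m^{-5/4}}{\sqrt{180}}\ \text{ in }L^2(X).$$
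In both norms, $e_N(f)=O(N^{-2}\log^2N)$.

*Proof:* Suppose that one of the first $m$ points has $0<|u_1-u_2|<2^{-\ell}$. Then $g(z)=v(z)+v(z+1)$ is nonzero, has degree less than $2\ell-2$, and is invariant under $z\mapsto z+1$. The integers $\lfloor2^\ell u_1\rfloor$ and $\lfloor2^\ell u_2\rfloor$ are equal or consecutive.

If they are equal, then $z^\ell$ divides $g$. By invariance, so does $(z+1)^\ell$, which the degree forbids.

If they are consecutive, then $g\equiv z^k+\dots+z^{\ell-1}\pmod{z^\ell}$ for some $k<\ell$. The invariant polynomial $P=z(z+1)g$ is congruent to $z^{k+1}$ modulo $z^{\ell+1}$, so its coefficients satisfy $P_1+\dots+P_\ell=1$.

Write $P=a+z^\ell b$, with $a$ and $b$ of degree less than $\ell$. Since $(z+1)^\ell=z^\ell+1$, invariance gives $b(z+1)=b(z)$ and $a(z)+a(z+1)=b(z)$. At $z=0$, the last identity reads $P_1+\dots+P_\ell=0$, a contradiction.

A breakpoint $-\beta/\alpha$ in $(-1,-1+h)$, with $h=m^{-1/2}$, would give $0<|u_1-u_2|<h/2=2^{-\ell}$. Every network in $\operatorname{span}\Psi_m$ is therefore affine on this interval. The best affine approximation of $x^2$ there has uniform error $h^2/8$ and squared $L^2$ error $h^5/180$.

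For random weights, the breakpoints have density $1/4$ on $X$, and a unit satisfies $\beta>|\alpha|$ with probability $1/4$. With probability tending to one, two units of the latter kind span the affine functions, and all gaps between breakpoints have length $O(N^{-1}\log N)$. The span then contains the piecewise linear interpolant of $f$, whose error is $O(N^{-2}\log^2N)$. ■

Proposition 3 concerns the ReLU, and does not settle the behavior of LDSs for the analytic activations considered in [4]. It shows that low discrepancy alone does not guarantee the accuracy of random weights, although by Theorem 2 a fixed sequence with that guarantee always exists in $L^2$. Whether such a sequence can be generated at a cost comparable to that of an LDS remains open.
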